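# Vanishing Price of Anarchy at Every Pure Equilibrium: Quadratic Tariffs for Large Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ participants with compact, possibly nonconvex decision sets and continuous costs, who interact through a convex $\beta$-smooth cost of $M$ common goods. Wang proved that *some* centrally selected profile of best responses to the optimal price is within $2\beta M^2\delta_g^2$ of the social optimum, where $\delta_g$ measures individual nonconvexity. Other best responses can lose order $N^2$. We remove the central selection. For each instance we add to the price an arbitrarily small quadratic surcharge, given by the same formula for all participants. Up to an arbitrarily small error, *every* pure Nash equilibrium then satisfies Wang's bound, and the best equilibrium loses at most $\beta M\delta_g^2/8$. For the worst equilibrium, the order $M^2$ is optimal within our class of tariffs. The proof rests on a Shapley–Folkman theorem that holds for all coordinatewise minimizers of a suitable quadratic distance. For finite decision sets, convex optimization yields a tariff under which random-order best responses lose at most $8\beta M^2\delta_g^2$ at all but an expected $\mathcal O(N\log N)$ steps.

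**Keywords:** nonconvex optimization, duality gap, price of anarchy, Shapley–Folkman theorem, potential game.

## 1 Introduction

A price lets many participants share a resource without being told what to do. When decisions are lumpy, this can fail. Thousands of vehicles may be indifferent between two charging periods at the optimal electricity price, and nothing stops them from all choosing the same one. This paper shows that a very small change in the pricing rule is enough to prevent such outcomes.

Consider the problem

$$
\text{minimize } F(x)=\sum_{i=1}^N p_i(x_i)+f\big(G(x)\big),\qquad G(x)=\sum_{i=1}^N g_i(x_i),\qquad x_i\in\mathcal X_i. \tag{1}
$$

Throughout, the sets $\mathcal X_i$ are nonempty and compact, the maps $p_i:\mathcal X_i\to\mathbb R$ and $g_i:\mathcal X_i\to\mathbb R^M$ are continuous, and $f$ is closed, proper and convex.

Let $\mu^*$ be an optimal multiplier of the Fenchel dual. Wang [17, Theorems 1 and 2] proved that, when $f$ is $\beta$-smooth, one can select minimizers $\check x_i$ of $p_i+\mu^{*T}g_i$ such that

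$$
F(\check x)\le F^*+2\beta M^2\delta_g^2. \tag{2}
$$

Here $F^*$ is the optimal value and $\delta_g$ is the convexity gap recalled in Section 2. The selection is made by a coordinator who dictates each participant's decision. Without it, the loss can be of order $N^2$ [17, Section 4.2]. This leads to our question:

> Can a single pricing rule, applied to all participants alike, guarantee (2) at every pure equilibrium?

We show that it can, up to an arbitrarily small error. A participant who contributes $u$ to an aggregate $y$ is charged the *tariff*

$$
T(u,y)=\mu^Tu+\eta\|u-c\|^2+\tfrac12(y-b)^TH(y-b),\qquad \eta\ge0,\quad H\succeq0. \tag{3}
$$

We call the last two terms the *surcharge*. The parameters depend on the instance but not on the participant. Participants take into account their own effect on the aggregate.

For smooth $f$, the losses compare as follows. In the first two rows, $M$, $\beta$ and $\delta_g$ stay bounded as $N$ grows.

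| Pricing rule | Outcome | Loss |
|---|---|---|
| any linear price | worst best response | can be $\Omega(N^2)$ |
| charging the social cost $f$ | worst pure equilibrium | can be $\Omega(N)$ |
| price $\mu^*$ [17] | centrally selected response | $\le2\beta M^2\delta_g^2$ |
| tariff of Theorem 3 | **every pure equilibrium** | $\le 2\beta M^2\delta_g^2+\epsilon$ |
| the same tariff | best pure equilibrium | $\le\beta M\delta_g^2/8+\epsilon$ |
| any tariff (3) | worst pure equilibrium | can be $\Omega(\beta M^2\delta_g^2)$ |

The convexifying effect of Minkowski sums goes back to Shapley, Folkman and Starr [16]; see [9] for a survey. Aubin and Ekeland [1] applied it to duality gaps. Later refinements include [2, 4, 6], and recent algorithms appear in [7]. For problem (1), the closest work is by Bonnans, Liu, Oudjane, Pfeiffer and Wan [3], who reduced the order $M^2$ in (2) to $\min\{M,N\}$. These results bound the error of a profile that is suitably selected or sampled. For such a profile the order $M$ is optimal, and our constant $1/8$ follows readily from the bound of Budish and Reny [4]. The new part of our result is the guarantee for all pure equilibria. We know of no earlier bound of this kind for problem (1) that is independent of $N$.

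In game theory, Liu, Oudjane and Wan [12] used the Shapley–Folkman lemma to find approximate equilibria of a given nonconvex aggregative game. Taxes computed from a convex relaxation are known to control the worst equilibrium of congestion games, up to a multiplicative factor [8, 14]. From that literature and from smoothness arguments [15], we borrow the idea of testing an equilibrium against random deviations. Our additional idea is to draw the deviations from the *bad equilibria themselves*, and to let $H$ be the inverse of their total covariance. A fixed point makes this circular choice consistent.

**Outline** Section 2 sets up the dual problem and the game. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats computation and dynamics, and Section 6 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\langle u,v\rangle_H=u^THv$, and $\|u\|_H^2=\langle u,u\rangle_H$. Sums of sets are Minkowski sums. A point of a product set is a *coordinatewise minimizer* of a function if no change in a single factor lowers its value.

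## 2 Primal and Dual Problems

Let $f^\star$ be the conjugate of $f$. The dual function is

$$
Q(\mu)=-f^\star(\mu)+\sum_{i=1}^N\min_{x_i\in\mathcal X_i}\{p_i(x_i)+\mu^Tg_i(x_i)\}.
$$

Suppose that $\mu^*$ maximizes $Q$. Weak duality gives $Q^*:=Q(\mu^*)\le F^*$. Let $q_i$ be the $i$-th minimum at $\mu^*$, and define the regrets

$$
\ell_i(x_i)=p_i(x_i)+\mu^{*T}g_i(x_i)-q_i\ge0,\qquad \ell(x)=\sum_i\ell_i(x_i).
$$

The best responses to $\mu^*$ form the compact sets $\check{\mathcal X}_i^*=\{\ell_i=0\}$. Put

$$
\mathcal G_i=g_i(\check{\mathcal X}_i^*),\qquad K=\sum_i\operatorname{conv}(\mathcal G_i).
$$

Optimality of $\mu^*$ provides a point $y^*\in K\cap\partial f^\star(\mu^*)$ [17, Lemma 3], which we fix. Since $f(y^*)+f^\star(\mu^*)=\mu^{*T}y^*$, every profile $x$ satisfies

$$
\sum_ip_i(x_i)=Q^*+\ell(x)-f(y^*)-\mu^{*T}\big(G(x)-y^*\big). \tag{4}
$$

We use Wang's convexity gaps. Let

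$$
\mathcal W_i=\{(z,w)\mid z\ge p_i(x_i),\ w=g_i(x_i)\text{ for some }x_i\in\mathcal X_i\}.
$$

Consider all segments $[(z_1,w_1),(z_2,w_2)]$ contained in $\operatorname{conv}(\mathcal W_i)\setminus\mathcal W_i$ for some $i$. Then $\delta_g$ is the supremum of $\|w_1-w_2\|$ and $\delta_p$ is the supremum of $|z_1-z_2|$. Both are zero if there is no such segment. If $\delta_p=\infty$, the bounds that involve it are void.

Under the tariff (3), participant $i$ has cost $p_i(x_i)+T(g_i(x_i),G(x))$. By an *equilibrium* we always mean a pure Nash equilibrium. The game has the exact potential [13]

$$
P(x)=\sum_i\Big(p_i(x_i)+\mu^Tg_i(x_i)+\eta\|g_i(x_i)-c\|^2\Big)+\tfrac12\|G(x)-b\|_H^2.
$$

Its equilibria are therefore the coordinatewise minimizers of $P$. In particular, an equilibrium exists.

## 3 Bounding the Price of Anarchy at Every Equilibrium

### 3.1 Preliminaries

The term $\eta\|u-c\|^2$ will confine each participant to a set of diameter at most $\delta_g$. This is the classical empty-ball construction, which also underlies Wegmann's analysis of the inner radius (see [9]).

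**Lemma 1** *Let $y$ lie in the relative interior of $K$, or anywhere in $K$ if the sets $\mathcal G_i$ are finite. There is $c\in\mathbb R^M$ such that the sets $S_i=\operatorname{argmin}_{u\in\mathcal G_i}\|u-c\|$ satisfy $y\in\sum_i\operatorname{conv}(S_i)$ and*

$$
\|u-v\|\le\delta_g,\qquad|\mu^{*T}(u-v)|\le\delta_p\qquad\text{for all }u,v\in S_i.
$$

*Proof.* For $w\in K$, let $\phi(w)$ be the minimum of $\sum_i\mathbf E\|u_i\|^2$ over random points $u_i\in\mathcal G_i$ with $\sum_i\mathbf Eu_i=w$. The function $\phi$ is convex, and it is polyhedral in the finite case. So it has a subgradient $2c$ at $y$. Distributions that attain $\phi(y)$ then minimize $\sum_i\mathbf E\|u_i-c\|^2$ with no constraint on the means. Hence they are supported on the sets $S_i$, and $y\in\sum_i\operatorname{conv}(S_i)$.

Let $u\ne v$ belong to $S_i$. Points strictly between them are closer to $c$, so they lie outside $\mathcal G_i$. A point $(q_i-\mu^{*T}w,w)$ belongs to $\mathcal W_i$ exactly when $w\in\mathcal G_i$. Thus the open segment from $(q_i-\mu^{*T}u,u)$ to $(q_i-\mu^{*T}v,v)$ lies in $\operatorname{conv}(\mathcal W_i)\setminus\mathcal W_i$. Its closed subsegments give both inequalities. ■

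The Euclidean estimate in the next lemma is due to Budish and Reny [4]. We include a proof by random rounding, in the manner of Cassels [5].

**Lemma 2** *In the setting of Lemma 1, there is $b\in\sum_iS_i$ with*

$$
\|b-y\|\le\tfrac12\sqrt M\,\delta_g,\qquad|\mu^{*T}(b-y)|\le M\delta_p.
$$

*Proof.* Write $y=\sum_i\mathbf Eu_i$ with finitely supported $u_i\in S_i$. The probabilities satisfy $N+M$ linear equations. Passing to a basic solution, we may assume that $u_i$ takes $k_i$ values, where $\sum_i(k_i-1)\le M$. If $u_i'$ is an independent copy of $u_i$, then

$$
\mathbf E\|u_i-\mathbf Eu_i\|^2=\tfrac12\mathbf E\|u_i-u_i'\|^2\le\tfrac12\big(1-1/k_i\big)\delta_g^2\le\tfrac14(k_i-1)\delta_g^2.
$$

Sampling the $u_i$ independently gives $\mathbf E\|\sum_iu_i-y\|^2\le M\delta_g^2/4$, so some outcome satisfies the first bound. Every outcome satisfies the second, because at most $M$ of the $u_i$ are nonconstant. ■

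The last lemma says that a small surcharge acts as a tie-breaking rule.

**Lemma 3** *Let $a_i$ be continuous on a compact metric space $\mathcal Y_i$, with set of minimizers $\mathcal Y_i^0$. Let $V$ be continuous on $\prod_i\mathcal Y_i$. Suppose that an open set $U$ contains all coordinatewise minimizers of $V$ restricted to $\prod_i\mathcal Y_i^0$. Then, for all small $t>0$, it contains all coordinatewise minimizers of $\sum_ia_i+tV$ on $\prod_i\mathcal Y_i$. The same holds with global minimizers in both places.*

*Proof.* Otherwise there are $t_n\downarrow0$ and corresponding coordinatewise minimizers $x^n\notin U$ that converge to some $x\notin U$. For every $x_i'\in\mathcal Y_i^0$,

$$
0\le a_i(x_i^n)-a_i(x_i')\le t_n\big(V(x_i',x^n_{-i})-V(x^n)\big).
$$

In the limit, $x_i\in\mathcal Y_i^0$ and $V(x_i',x_{-i})\ge V(x)$. Hence $x\in U$, a contradiction. For global minimizers, change all coordinates at once. ■

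### 3.2 Main Results

The Shapley–Folkman theorem provides one selection whose sum is near a given point. We show that, in a suitable inner product, every selection that cannot be improved unilaterally has this property.

**Theorem 1 (Shapley–Folkman Bound for All Coordinatewise Minimizers)** *Let $\|\cdot\|_\circ$ be any norm on $\mathbb R^M$. Let $S_1,\dots,S_N$ be nonempty compact sets of diameter at most $D$ in this norm, let $b\in\sum_i\operatorname{conv}(S_i)$, and let $\epsilon>0$. There is $H\succ0$ such that every coordinatewise minimizer $s$ of $\|\sum_is_i-b\|_H$ on $\mathcal S=\prod_iS_i$ satisfies*

$$
\Big\|\sum_is_i-b\Big\|_\circ<\tfrac32MD+\epsilon.
$$

*Proof.* Translate $S_1$ so that $b=0$, and put $R=\frac32MD+\epsilon$. Let $\mathcal B(H)$ be the compact set of coordinatewise minimizers with $\|\sum_is_i\|_\circ\ge R$. Assume for contradiction that $\mathcal B(H)\ne\emptyset$ for every $H\succ0$.

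*Step 1: a fixed point.* Choose a probability measure $\pi^0$ on $\mathcal S$ under which $\sum_is_i$ has mean zero. Fix $\lambda\in(0,1)$ and $\tau>0$. For a probability measure $\alpha$ on $\mathcal S$, define

$$
\pi=(1-\lambda)\alpha+\lambda\pi^0,\qquad\Sigma=\sum_i\operatorname{Cov}_\pi(s_i),\qquad H_\alpha=(\Sigma+\tau I)^{-1}.
$$

Assign to $\alpha$ the set of probability measures supported on $\mathcal B(H_\alpha)$. This correspondence has nonempty convex values. Its graph is closed in the weak topology. Indeed, $H_\alpha$ is continuous in $\alpha$, the condition $s\in\mathcal B(H)$ is closed in $(s,H)$, and each support point of a weak limit is a limit of support points.

The Kakutani–Fan–Glicksberg theorem [10] states that such a correspondence, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. So some $\alpha$ is supported on $\mathcal B(H)$, where $H=H_\alpha$.

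Draw $s\sim\alpha$ and $s'\sim\pi$ independently. Let $\mathbf E'$ denote expectation over $s'$ alone, and set

$$
y=\sum_is_i,\qquad z_i=s_i-\mathbf E's_i',\qquad z_i'=s_i'-\mathbf E's_i',\qquad m_i=\mathbf E'\|z_i'\|_H^2.
$$

Then $\sum_im_i=\operatorname{tr}(H\Sigma)\le M$ and $\sum_iz_i=y-(1-\lambda)\mathbf Ey$. Since $s$ is a coordinatewise minimizer,

$$
\Delta_i:=\tfrac12\|y+s_i'-s_i\|_H^2-\tfrac12\|y\|_H^2=\langle y,z_i'-z_i\rangle_H+\tfrac12\|z_i'-z_i\|_H^2\ \ge0. \tag{5}
$$

*Step 2: deviations cost little on average.* We have

$$
\mathbf E'\Delta_i=-\langle y,z_i\rangle_H+\tfrac12\big(m_i+\|z_i\|_H^2\big).
$$

The inequality $\alpha\le\pi/(1-\lambda)$ gives $\mathbf E\|z_i\|_H^2\le m_i/(1-\lambda)$. Jensen's inequality gives

$$
\mathbf E\Big\langle y,\sum_iz_i\Big\rangle_H=\mathbf E\|y\|_H^2-(1-\lambda)\|\mathbf Ey\|_H^2\ge\lambda\,\mathbf E\|y\|_H^2.
$$

Therefore

$$
\sum_i\mathbf E\Delta_i+\lambda\,\mathbf E\|y\|_H^2\le\frac M{1-\lambda}. \tag{6}
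$$

*Step 3: deviations determine the aggregate.* Put $\omega_i=\langle y,z_i'\rangle_H$. By the choice of $H$,

$$
y=(\tau I+\Sigma)Hy=\tau Hy+\sum_i\mathbf E'[\omega_iz_i'].
$$

Since $\mathbf E'\omega_i=0$, the positive and negative parts of $\omega_i$ both have mean $\frac12\mathbf E'|\omega_i|$. So $\mathbf E'[\omega_iz_i']$ equals $\frac12\mathbf E'|\omega_i|$ times a difference of two points of $\operatorname{conv}(S_i)$. Its norm $\|\cdot\|_\circ$ is thus at most $\frac D2\mathbf E'|\omega_i|$.

By (5),

$$
\omega_i=\Delta_i-\mathbf E'\Delta_i-\tfrac12W_i,\qquad W_i:=\|z_i'\|_H^2-m_i-2\langle z_i,z_i'\rangle_H.
$$

As $\Delta_i\ge0$, we get $\mathbf E'|\omega_i|\le2\mathbf E'\Delta_i+\frac12\mathbf E'|W_i|$. Hence

$$
\mathbf E\|y\|_\circ\le\mathbf E\|\tau Hy\|_\circ+D\sum_i\Big(\mathbf E\Delta_i+\tfrac14\mathbf E|W_i|\Big). \tag{7}
$$

*Step 4: the remaining terms.* Fix $s'$, and suppose for a moment that $s$ has law $\pi$. Then $z_i$ has mean zero, so

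$$
\mathbf E_{s\sim\pi}W_i^2\le\big(\|z_i'\|_H^2-m_i\big)^2+4m_i\|z_i'\|_H^2=\big(\|z_i'\|_H^2+m_i\big)^2.
$$

Take square roots, average over $s'$, and use $\alpha\le\pi/(1-\lambda)$. This gives $\mathbf E|W_i|\le2m_i/(1-\lambda)$.

Next, $\tau H\preceq I$ implies $\|\tau Hy\|^2\le\tau\|y\|_H^2$. Choose $C$ with $\|\cdot\|_\circ\le C\|\cdot\|$. Now (6) and (7) yield

$$
R\le\mathbf E\|y\|_\circ\le C\sqrt{\frac{\tau M}{\lambda(1-\lambda)}}+\frac{3MD}{2(1-\lambda)}.
$$

This is false if first $\lambda$ and then $\tau$ are chosen small enough. ■

We can now extend Wang's near-optimality condition [17, Theorem 1] to all equilibria.

**Theorem 2 (Near-Optimality Condition at Every Equilibrium)** *Suppose that an optimal multiplier $\mu^*$ exists, and let $\epsilon>0$. There is a tariff (3) with $\mu=\mu^*$, whose surcharge lies in $[0,\epsilon]$ at all profiles, such that the following hold.*

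*(a) Every equilibrium $x$ satisfies $\ell(x)\le\epsilon$ and*

$$
\|G(x)-y^*\|\le2M\delta_g+\epsilon,\qquad|\mu^{*T}(G(x)-y^*)|\le\tfrac52M\delta_p+\epsilon.
$$

*(b) Every global minimizer $x$ of the potential is an equilibrium with*

$$
\|G(x)-y^*\|\le\tfrac12\sqrt M\,\delta_g+\epsilon,\qquad|\mu^{*T}(G(x)-y^*)|\le M\delta_p+\epsilon.
$$

*If the sets $\mathcal X_i$ are finite, the tariff can be chosen so that (a) and (b) hold with $\epsilon$ replaced by $0$.*

*Proof.* Let $U_a$ and $U_b$ be the open sets of profiles at which the inequalities in (a) and in (b), respectively, hold strictly. Fix a small $\epsilon'>0$. Choose $y$ in the relative interior of $K$ with $\|y-y^*\|\le\epsilon'$. Take $c$ and $S_i$ from Lemma 1, and $b$ from Lemma 2. The sets $S_i$ have diameter at most $1$ in the norm

$$
\|w\|_\circ=\max\Big\{\frac{\|w\|}{\delta_g+\epsilon'},\ \frac{|\mu^{*T}w|}{\delta_p+\epsilon'}\Big\}.
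$$

Let $H_0$ be given by Theorem 1 with tolerance $\epsilon'$. Put

$$
V_1(x)=\tfrac12\|G(x)-b\|_{H_0}^2,\qquad\mathcal X_i^0=\{x_i\in\check{\mathcal X}_i^*\mid g_i(x_i)\in S_i\}.
$$

On $\prod_i\mathcal X_i^0$ we have $\ell=0$. On this set, coordinatewise minimizers of $V_1$ satisfy $\|G(x)-b\|_\circ<\frac32M+\epsilon'$, and global minimizers satisfy $G(x)=b$. Note that $\frac32M+\frac12\sqrt M\le2M$. For small $\epsilon'$, Lemma 2 and the triangle inequality therefore place the former in $U_a$ and the latter in $U_b$.

Apply Lemma 3 with $\mathcal Y_i=\check{\mathcal X}_i^*$, $a_i=\|g_i-c\|^2$ and $V=V_1$. For some $\kappa>0$, the same two inclusions then hold for

$$
V_2(x)=\sum_i\|g_i(x_i)-c\|^2+\kappa V_1(x)\quad\text{on }\prod_i\check{\mathcal X}_i^*.
$$

Apply Lemma 3 again with $\mathcal Y_i=\mathcal X_i$, $a_i=\ell_i$ and $V=V_2$. For all small $\eta>0$, the inclusions hold for $\ell+\eta V_2$ on $\prod_i\mathcal X_i$. Up to a constant, this is the potential of the tariff with $H=\eta\kappa H_0$. Its surcharge tends to zero uniformly as $\eta\downarrow0$.

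In the finite case the quantities in (a) and (b) take finitely many values, so it suffices to apply the result with a small enough $\epsilon$. ■

Recall that $f$ is *$\beta$-smooth* if it is differentiable on $\mathbb R^M$ and

$$
f(w)\le f(y)+\nabla f(y)^T(w-y)+\tfrac\beta2\|w-y\|^2\qquad\text{for all }w,y.
$$

**Theorem 3 (Price of Anarchy of Smooth and Constrained Problems)** *Let $\epsilon>0$. In each case below there is a tariff (3) with $\mu=\mu^*$ and surcharge in $[0,\epsilon]$ that has the stated property.*

*(a) If $f$ is $\beta$-smooth, then every equilibrium $x$ satisfies*

$$
F(x)\le F^*+2\beta M^2\delta_g^2+\epsilon,
$$

*and some equilibrium satisfies $F(x)\le F^*+\beta M\delta_g^2/8+\epsilon$.*

*(b) If $f$ is the indicator of a closed convex set $\mathcal A$ and an optimal multiplier exists, then every equilibrium $x$ satisfies*

$$
\operatorname{dist}(G(x),\mathcal A)\le2M\delta_g+\epsilon,\qquad\sum_ip_i(x_i)\le F^*+\tfrac52M\delta_p+\epsilon.
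$$

*Proof.* (a) The conjugate $f^\star$ is closed and strongly convex, so $\mu^*$ exists. Since $y^*\in\partial f^\star(\mu^*)$, we have $\mu^*=\nabla f(y^*)$. By (4),

$$
F(x)-F^*\le F(x)-Q^*\le\ell(x)+\tfrac\beta2\|G(x)-y^*\|^2. \tag{8}
$$

Apply Theorem 2 with a sufficiently small tolerance.

(b) Here $y^*\in\partial f^\star(\mu^*)\subset\mathcal A$, so $f(y^*)=0$. Combine (4) with Theorem 2(a) at tolerance $\epsilon/2$. ■

Letting $\epsilon\downarrow0$ in Theorem 2(b), compactness gives an exact best response to $\mu^*$ that satisfies those bounds with $\epsilon=0$. Thus Theorems 1 and 2 of [17] follow from ours.

The term $\eta\|u-c\|^2$ serves only to produce the convexity gaps. With $\eta=0$, the surcharge depends on the aggregate alone. Taking $S_i=\mathcal G_i$ in the same proof then gives Theorem 3(a) with $\max_i\operatorname{diam}(\mathcal G_i)$ in place of $\delta_g$.

### 3.3 Asymptotic Price of Anarchy

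Consider smooth instances with $\beta$ fixed, $\delta_g$ bounded, and $F^*\ge c_0(N+\beta N^2)$ for some $c_0>0$, as in [17, Section 3.3]. The tariffs of Theorem 3 give

$$
\max_{x\text{ equilibrium}}\frac{F(x)-F^*}{F^*}=\mathcal O\Big(\frac{\beta M^2}{N+\beta N^2}\Big),
$$

which tends to zero as $N/M\to\infty$. Wang obtained this rate for the minimum over best responses. Here it holds for the maximum over equilibria, which is the usual meaning of the price of anarchy.

## 4 The Role of the Tariff

### 4.1 Simpler Rules and the Best Equilibrium

The first two examples show that natural alternatives to our tariff incur a loss that grows with $N$. The first is a variant of [17, Example 1].

**Example 1 (Linear prices)** Let $M=1$, $\mathcal X_i=\{-1,1\}$, $p_i=0$, $g_i(x_i)=x_i$ and $f(y)=y^2/2$, with $N$ even. At every price, some profile of equal signs consists of best responses. It costs $N^2/2$, whereas $F^*=0$.

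**Example 2 (Charging the social cost)** Let $M=2$, and let $4$ divide $N$. Take $\mathcal X_i=\{-1,1\}$, $p_i=0$, $f=\frac12\|\cdot\|^2$ and

$$
g_i(x_i)=x_i\big((-1)^i,\,N^{-1/2}\big).
$$

Then $F^*=0$ and $\delta_g\le2\sqrt2$. At $x=(1,\dots,1)$ the aggregate is $(0,\sqrt N)$, and any single change raises $f$ by $2/N$. So $x$ is an equilibrium when each participant is charged any positive multiple of $f(G(x))$. Its loss is $N/2$. The shape of $H$ therefore matters even when $f$ is isotropic.

**Example 3 (The constant $1/8$)** Let $N=M$, $\mathcal X_i=\{-1,0,1\}$, $g_i(x_i)=\frac\delta2x_ie_i$, $p_i(x_i)=t(1-x_i^2)$ with $t>0$, and $f=\frac\beta2\|\cdot\|^2$. Then $\mu^*=0$, $\delta_g=\delta$ and $F^*\le Mt$. If the surcharge lies in $[0,t)$, no participant chooses $0$ in equilibrium, so every equilibrium costs $\beta M\delta^2/8$. Letting $t\downarrow0$ shows that the constant $1/8$ in Theorem 3(a) is optimal.

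### 4.2 A Lower Bound for the Worst Equilibrium

The best equilibrium loses order $M$, and one might hope for the same order at all equilibria. No tariff of the form (3) achieves this, even with a large surcharge and a different price.

**Theorem 4** *Let $M\ge2$ and $C<(M-1)^3/(8M)$. There is an instance with $p_i=0$, $f=\frac\beta2\|\cdot\|^2$ and $\delta_g>0$ in which every tariff (3) has an equilibrium $x$ with $F(x)\ge F^*+C\beta\delta_g^2$.*

*Proof.* Fix $0<R<M-1$, a number $\lambda$ with $1/(M-1)<\lambda<1/R$, and a large even integer $n$. All maps $g_i$ are the identity. For each $j\in\{1,\dots,M\}$ and each sign vector $(\sigma_l)_{l\ne j}$, introduce $n$ *binary participants of class $j$* with decision set $\{v,-v\}$, where

$$
v=e_j+\lambda\sum_{l\ne j}\sigma_le_l,\qquad\|v\|=\nu:=\sqrt{1+(M-1)\lambda^2}.
$$

Put $L=n2^{M-1}((M-1)\lambda-1)$ and $\varrho=L-R$. For large $n$ we have $\varrho\ge R$. Add $J\ge\max\{2,\varrho\}$ participants whose decision set is the sphere of radius $\varrho/J$ about the origin. These spheres sum to the closed ball $B_\varrho$.

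The binary participants can cancel in pairs, so every point of $B_\varrho$ is an attainable aggregate and $F^*=0$. Also $\delta_g=2\nu$. We show that every tariff has an equilibrium with $\|G(x)\|\ge R$. Its loss is at least $\beta\delta_g^2R^2/(8\nu^2)$, and $R^2/(8\nu^2)\to(M-1)^3/(8M)$ as $R\uparrow M-1$.

By compactness it suffices to treat $H\succ0$. Each participant's decisions have constant norm, so the potential equals $\frac12\|G(x)-a\|_H^2$ plus a constant, for some $a\in\mathbb R^M$. Rescale it so that $\max_j(H^{-1})_{jj}=1$, with the maximum attained at $j=k$. Then $H^{-1}\preceq MI$. For $v$ of class $j$, the Cauchy–Schwarz inequality gives

$$
1=v_j^2\le\|v\|_H^2\,(H^{-1})_{jj}\le\|v\|_H^2. \tag{9}
$$

Suppose first that $\|a\|\ge R$. If a global minimizer of the potential had $\|G(x)\|<R$, its aggregate would be interior to the attainable set and hence equal to $a$. This is impossible, so every global minimizer is an equilibrium of the required kind.

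Now let $\|a\|<R$. By central symmetry, assume $a_k\ge0$. Let the participants of class $k$ choose $-v$, and let the other binary participants choose $\sigma_kv$. These choices sum to $Le_k$. Let the sphere participants jointly minimize the potential, so that none of them wants to deviate.

The resulting aggregate $y$ minimizes $\|y-a\|_H$ over $Le_k+B_\varrho$. All points of this ball have norm at least $R$, so $\|y\|\ge R$ and the ball does not contain $a$. Hence there are $t>0$ and a unit vector $u$ with

$$
H(y-a)=tu,\qquad y=Le_k-\varrho u.
$$

It follows that

$$
0<t\,u^TH^{-1}u=u^T(y-a)=R-L(1-u_k)-a^Tu. \tag{10}
$$

Thus $L(1-u_k)\le2R$, which means $\|u-e_k\|\le\zeta:=2\sqrt{R/L}$. Consequently $-a^Tu\le R\zeta$ and $(u^TH^{-1}u)^{1/2}\ge1-\sqrt M\zeta$. For large $n$, (10) gives

$$
t\le\frac{R(1+\zeta)}{(1-\sqrt M\zeta)^2}.
$$

The choice $s$ of any binary participant has $k$-th coordinate $-1$ or $\lambda$, so $u^Ts\le\lambda+\nu\zeta$. Since $R\lambda<1$, we can fix $n$, independently of the tariff, so that $t\,u^Ts\le1$. Switching from $s$ to $-s$ changes the potential by $2\|s\|_H^2-2t\,u^Ts$, which is nonnegative by (9). The profile is therefore an equilibrium. ■

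## 5 Dynamic Convergence to an Approximate Social Optimum

### 5.1 An Uncoordinated Best Response Algorithm

In this section the sets $\mathcal X_i$ are finite. At the cost of larger constants, we replace the fixed point by a concave maximization. It is modeled on the determinant criterion for optimal designs of Kiefer and Wolfowitz [11].

Take $c$ and $S_i$ from Lemma 1 with $y=y^*$. Let $E$ be the span of the sets $S_i-S_i$, and let $m=\dim E\le M$. For distributions $\pi=(\pi_1,\dots,\pi_N)$ on $S_1,\dots,S_N$, define

$$
\Sigma=\sum_i\operatorname{Cov}(\pi_i),\qquad d=\sum_i\operatorname{mean}(\pi_i)-y^*\in E,\qquad\Phi(\pi)=\log\det\Sigma-\tfrac12d^T\Sigma^{-1}d.
$$

Here $\Sigma$ is regarded as an operator on $E$, and $\Phi=-\infty$ if it is singular. The matrix $\Sigma$ is concave in $\pi$, and $d$ is affine in $\pi$. The last expression is jointly concave in $(\Sigma,d)$ and increasing in $\Sigma$. So $\Phi$ is concave. It is upper semicontinuous and finite at the uniform distributions, so it attains a finite maximum.

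---

**Algorithm 1** Best Responses under a Fixed Tariff

1. Compute $\mu^*$, $y^*$, $c$ and the sets $S_i$.
2. Maximize $\Phi$. Let $H_0$ equal $\Sigma^{-1}$ on $E$ and the identity on $E^\perp$.
3. Announce the tariff (3) with $\mu=\mu^*$, $b=y^*$ and $H=\eta\kappa H_0$. Take $\kappa>0$ and then $\eta>0$ so small that every best response minimizes $\ell_i$, then $\|g_i-c\|$, then $\|G-y^*\|_{H_0}$, in this order of priority.
4. Start from any profile $x^0$. At each step, a uniformly random participant switches to a best response in the game, breaking ties arbitrarily.

---

The choice in Step 3 is possible because there are finitely many profiles.

**Theorem 5** *Suppose that the sets $\mathcal X_i$ are finite and that an optimal multiplier exists. Under the tariff of Algorithm 1:*

*(a) Every equilibrium satisfies $\ell(x)=0$ and $\|G(x)-y^*\|\le3M\delta_g$.*

*(b) The expected total number of times $t\ge0$ at which the condition*

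$$
\ell(x^t)=0,\qquad\|G(x^t)-y^*\|\le4M\delta_g
$$

*fails is at most $11N\ln(N+1)$. If $f$ is $\beta$-smooth, then $F(x^t)\le F^*+8\beta M^2\delta_g^2$ at all other times.*

### 5.2 Proof of Convergence

Call a profile *settled* if $\ell(x)=0$ and $s_i:=g_i(x_i)\in S_i$ for all $i$. Every equilibrium is settled. The process is settled forever once each participant has been chosen. By the coupon collector formula, this takes an expected

$$
N\sum_{k=1}^N\frac1k\le2N\ln(N+1)
$$

steps. If $m=0$, settled profiles have $G(x)=y^*$ and the theorem follows. Assume $m\ge1$, so that $\delta_g>0$.

In this subsection we write $H$ for $H_0$, and $\pi,\Sigma,d$ refer to the maximizer of $\Phi$. For a settled profile, put $y=G(x)-y^*\in E$ and $V=\frac12\|y\|_H^2$. Let $\Gamma$ be the sum over $i$ of the largest decrease in $V$ that participant $i$ can achieve within $S_i$.

**Lemma 4** *Every settled profile satisfies*

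$$
\Gamma\ge\frac{\|y\|}{\delta_g}-3m,\qquad\Gamma\ge\frac{\|y\|}{\delta_g}-4m+\frac23V,\qquad V\le m(N+2)^2.
$$

*Proof.* Let $\bar s_i$ be the mean of $\pi_i$. Consider other distributions $\tilde\pi$, with corresponding vector $\tilde d$, and put

$$
A=\sum_i\mathbf E_{u\sim\tilde\pi_i}(u-\bar s_i)(u-\bar s_i)^T.
$$

In the direction $\tilde\pi-\pi$, the derivatives of $\Sigma$ and $d$ are $A-\Sigma$ and $\tilde d-d$. Optimality of $\pi$ gives

$$
0\ge\operatorname{tr}(HA)-m-\langle d,\tilde d-d\rangle_H+\tfrac12d^TH(A-\Sigma)Hd.
$$

Since $A\succeq0$, we obtain

$$
\operatorname{tr}(HA)\le m+\langle d,\tilde d\rangle_H-\tfrac12\|d\|_H^2.
$$

We use this twice: for distributions with $\tilde d=0$, which exist by Lemma 1, and for the point masses at the $s_i$. With $z_i=s_i-\bar s_i$, the results are

$$
\|d\|_H^2\le2m,\qquad Z:=\sum_i\|z_i\|_H^2\le m+\langle d,y\rangle_H-\tfrac12\|d\|_H^2. \tag{11}
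$$

Choose $\xi\in E$ with $\|\xi\|=1/\delta_g$ and $\xi^Ty=\|y\|/\delta_g$. Draw $s_i'\sim\pi_i$ and put $z_i'=s_i'-\bar s_i$. The weight $1-\xi^Tz_i'$ lies in $[0,2]$ and has mean $1$, so it defines a random deviation for participant $i$. Using $\sum_iz_i=y-d$, $\Sigma Hy=y$ and (11), we get

$$
\begin{aligned}
-\Gamma&\le\sum_i\mathbf E\Big[(1-\xi^Tz_i')\Big(\langle y,z_i'-z_i\rangle_H+\tfrac12\|z_i'-z_i\|_H^2\Big)\Big]\\
&\le-\langle y,y-d\rangle_H-\xi^Ty+m+Z\\
&\le-\|y\|/\delta_g+2m-\|y\|_H^2+2\langle y,d\rangle_H-\tfrac12\|d\|_H^2.
\end{aligned}
$$

Now recall that $\|d\|_H^2\le2m$. The first claim follows from $2\langle y,d\rangle_H\le\|y\|_H^2+\|d\|_H^2$. The second follows from $2\langle y,d\rangle_H\le\frac23\|y\|_H^2+\frac32\|d\|_H^2$.

Finally, the Cauchy–Schwarz inequality and (11) give

$$
\|y-d\|_H^2\le NZ\le N\big(2m+\sqrt{2m}\,\|y-d\|_H\big).
$$

Hence $\|y-d\|_H\le(N+1)\sqrt{2m}$ and $\|y\|_H\le(N+2)\sqrt{2m}$, which is the third claim. ■

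**Proof of Theorem 5**

At an equilibrium $\Gamma=0$, so Lemma 4 gives part (a).

For part (b), call a settled profile *bad* if $\|y\|>4M\delta_g$. Each $S_i$ has diameter at most $\delta_g$, so $\Sigma\preceq\frac14N\delta_g^2I$. A bad profile therefore has

$$
V\ge\frac{2\|y\|^2}{N\delta_g^2}\ge V_0:=\frac{32m}N.
$$

Put $\psi=\ln(1+V/V_0)$. Once the process is settled, $\psi$ never increases, and Lemma 4 gives $0\le\psi\le\ln(1+N^3)$.

From a bad profile, one step lowers $V$ by $\Gamma/N\ge2V/(3N)$ in expectation. By concavity of the logarithm, it lowers $\psi$ in expectation by at least

$$
\frac2{3N}\cdot\frac V{V+V_0}\ge\frac1{3N}.
$$

Summing over time, the expected number of bad steps is at most $3N\ln(1+N^3)\le9N\ln(N+1)$. Adding the settling time gives $11N\ln(N+1)$. The bound on $F$ follows from (8). ■

### 5.3 Remarks on Complexity

Beyond solving the dual problem, the design requires one linear program for $c$ and one concave maximization in $\sum_i|S_i|$ variables. We have assumed exact solutions and make no claim about bit complexity. The tariff consists of $\mathcal O(M^2)$ numbers and is announced once. After that, a participant needs only its own data and the current aggregate. The bound in Theorem 5(b) amounts to $\mathcal O(\log N)$ updates per participant, whatever the dimension or conditioning of the data.

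## 6 Concluding Remarks

The question in Section 1 has a positive answer. For smooth $f$, an arbitrarily small common surcharge makes Wang's bound hold, up to an arbitrarily small error, at every pure equilibrium. The designer still needs to know the instance, but no longer assigns decisions to participants.

Our guarantees concern exact pure equilibria and sequential best responses, and they do not cover mixed equilibria. Theorem 4 applies only to tariffs of the form (3). Whether a non-quadratic convex surcharge can reduce the loss at the worst pure equilibrium from order $M^2$ to order $M$ remains open.
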